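\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath, amsfonts, amsthm}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newcommand{\probOne}{\textsc{acjs1}}
\newcommand{\probMulti}{\textsc{acjsm}}

\title{Single Machine Scheduling with Variable Release Dates:\\
NP-Completeness from One Identity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper concerns the minimization of total weighted flowtime when the scheduler chooses the release dates, subject to a common arrival deadline.
Mohr, Mej\'ia and Yuraszeck proved that the decision version is NP-complete already on one machine.
We give a simpler proof.
In our reduction from subset sum, a single identity expresses the cost of every schedule, and both directions of the reduction are read off from it.
No property of optimal schedules, exchange argument or case distinction is needed.
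\end{abstract}

\section{Introduction}
We revisit a scheduling problem in which each job may be called in at any time up to a common deadline, and is charged for the time between its arrival and its completion.
Mohr, Mej\'ia and Yuraszeck \cite{mohr} proposed it as a model of just-in-time production and of truck arrivals at a warehouse.
Their main theorem is that the problem is NP-complete on a single machine.
Its proof first establishes three lemmas on optimal schedules and then estimates the cost separately for positive and negative instances.

The contribution of this paper has two parts:
\begin{itemize}
    \item We prove the same theorem by one short computation that is valid for all schedules. The only result we import for it is the NP-completeness of subset sum.
    \item The proof shows that the problem stays hard if all jobs but one have weight equal to processing time, and the remaining job has weight equal to twice its processing time.
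\end{itemize}
For completeness, we also include the classical argument for parallel machines.

\section{Problem Statement}
\label{sec:problem}
An instance consists of $m$ identical machines, an arrival deadline $d\geq 0$, and a set $J$ of jobs with processing times $p_j>0$ and weights $w_j>0$.
All input numbers are rational and written in binary.
Job $j$ runs without interruption on one machine from its start time $s_j$ to its completion time $C_j=s_j+p_j$, and a machine runs one job at a time.
The release date $r_j\geq 0$ is chosen subject to $r_j\leq s_j$ and $r_j\leq d$.
The aim is to minimize $\sum_j w_j(C_j-r_j)$.

The best release date is the latest one allowed, $r_j=\min\{s_j,d\}$.
The flowtime $C_j-r_j=p_j+\max\{0,s_j-d\}$ is then nondecreasing in $s_j$, so idle time never helps.
As in \cite{mohr}, a \emph{schedule} $\pi$ for a machine is therefore an ordered set of jobs, run back to back from time $0$.
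Its cost is
\begin{equation}
    \label{eq:cost}
    \phi(\pi)=\sum_{j\in\pi} w_j(C_j-r_j),\qquad\text{where } r_j=\min\{s_j,d\}.
\end{equation}
This is the function in Eq.~(1) of \cite{mohr}, where the terms with $s_j<d$ and those with $s_j\geq d$ are written as two sums.

\section{Related Work}
\label{sec:relatedwork}
The reduction in \cite{mohr} turns a subset sum instance $a_1,\dots,a_n,b$ into jobs with $p_j=w_j=a_j$, sets $d=b$, and adds a ``giant'' job that is both very long and far heavier than it is long.
We keep this layout, including the idea of one long extra job.
The parameters of that job, the threshold and the analysis are different.

Two further ingredients are classical.
One is that $\sum_j p_jC_j$ does not depend on the order of the jobs, which is the case of ties in Smith's rule \cite{smith}.
The other is to perturb such an instance by one job whose weight is twice its length.
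Both occur in reductions going back to Lenstra, Rinnooy Kan and Brucker \cite{lenstra}; see \cite{elements,jansen} for recent accounts.
There the extra job is short and is held in place by a release date or due date of its own, which our problem does not allow us to prescribe.
What we add is the identity (\ref{eq:identity}) below, which shows that the common arrival deadline does this work once the extra job is long.

The problem is also related to weighted tardiness, which is NP-hard for a common due date \cite{yuan}.
The common due date problem differs from ours \cite{mohr}, but the problem with \emph{equal slack} due dates $d_j=p_j+d$ matches it exactly, since
\[
    \phi(\pi)=\sum_j w_jp_j+\sum_j w_j\max\{0,C_j-d_j\}.
\]
Cheng, Ng, Yuan and Liu \cite{cheng} showed that minimizing total weighted tardiness on one machine with equal slack due dates is NP-hard.
The single machine hardness result of \cite{mohr} thus also follows from their earlier work.
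We do not use their result, and our proof yields it as well.
We had access to its statement but not to its proof, so the comparison in Sec.~\ref{sec:insights} is with \cite{mohr} only.

\section{Theoretical Problem Analysis}
Sec.~\ref{sec:np} contains the complete proofs.
Sec.~\ref{sec:insights} explains which steps of the earlier argument disappear, and why.

\subsection{NP-Completeness of the Problem}
\label{sec:np}
We use the names given to the decision problems in \cite{mohr}.

\begin{definition}
    Given an instance and a threshold $y$,
    \begin{itemize}
        \item \probOne{} asks, for $m=1$, if some schedule $\pi$ of $J$ has $\phi(\pi)\leq y$;
        \item \probMulti{} asks, for $m\geq 2$, if $J$ can be partitioned into schedules $\pi_1,\dots,\pi_m$ with $\sum_i\phi(\pi_i)\leq y$.
    \end{itemize}
\end{definition}

In the \emph{subset sum} problem, we are given positive integers $a_1,\dots,a_n,b$ and ask if some of the $a_j$ add up to $b$.
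It is NP-complete, and so is its special case \emph{partition}, in which $\sum_j a_j=2b$ \cite{karp,garey}.
The plan is to make the cost measure the distance between $b$ and the start time of one extra job.

\begin{theorem}
    \label{thm:main}
    \probOne{} is NP-complete.
    This holds even if all data are positive integers, one job has $w_j=2p_j$, and all other jobs have $w_j=p_j$.
\end{theorem}

\begin{proof}
    \emph{NP membership.}
    A schedule is a certificate, as (\ref{eq:cost}) can be evaluated in polynomial time.

    \emph{NP-hardness.}
    Given a subset sum instance, let $M=1+b\sum_{j=1}^n a_j$, and construct in polynomial time the instance
    \begin{itemize}
        \item[] $J=\{0,1,\dots,n\}$, \quad $d=b$,
        \item[] $p_0=M$, \quad $w_0=2M$, \quad $p_j=w_j=a_j$ for $1\leq j\leq n$,
        \item[] $y=Q+M(M-b)$, \quad where $Q=\sum_{0\leq j\leq k\leq n}p_jp_k$.
    \end{itemize}
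    Let $\pi$ be any schedule.
    Then $\sum_{j=0}^n p_jC_j=Q$, because expanding the completion times produces each product $p_jp_k$ with $j\leq k$ exactly once.
    Moreover, $C_0=s_0+M$ and $2r_0=2\min\{s_0,b\}=s_0+b-|s_0-b|$.
    Hence (\ref{eq:cost}) becomes
    \begin{equation}
        \label{eq:identity}
        \phi(\pi)\;=\;Q+M(C_0-2r_0)-\sum_{j=1}^n a_jr_j
        \;=\;y+M\,|s_0-b|-\sum_{j=1}^n a_jr_j .
    \end{equation}
    The last sum lies in $[0,M)$, since $0\leq r_j\leq b$.
    As $s_0-b$ is an integer, it follows that
    \[
        \phi(\pi)\leq y \iff s_0=b .
    \]
    Finally, $s_0$ is the total length of the jobs that precede job $0$, so its possible values are exactly the subset sums of $a_1,\dots,a_n$.
    Thus a schedule of cost at most $y$ exists if and only if $b$ is such a sum.
\end{proof}

For several machines, one may set $d=0$, as noted in \cite{mohr}.
The classical reduction for total weighted completion time \cite{bruno,lenstra} then applies, and we recall it here.

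\begin{theorem}
    \probMulti{} is NP-complete, both for every fixed $m\geq 2$ and when $m$ is part of the input.
\end{theorem}

\begin{proof}
    The nonempty schedules form a certificate, so it suffices to prove hardness for fixed $m$.
    Given a partition instance, set $d=0$, take jobs with $p_j=w_j=a_j$, and add $m-2$ jobs of length and weight $b$.
    Let $y=\frac12\bigl(\sum_j p_j^2+mb^2\bigr)$.
    All release dates are $0$, and the machine loads $L_1,\dots,L_m$ add up to $mb$.
    Expanding the completion times on each machine gives
    \[
        \sum_i\phi(\pi_i)=\frac12\sum_j p_j^2+\frac12\sum_i L_i^2
        =y+\frac12\sum_i(L_i-b)^2 .
    \]
    This is at most $y$ exactly when every load is $b$, that is, when each added job has a machine to itself and the other two machines split the $a_j$ evenly.
\end{proof}

\subsection{Theoretical Insights from the Reduction}
\label{sec:insights}
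The proof in \cite{mohr} uses two different mechanisms to place the giant job at the deadline.
A late start is excluded by the weight of the giant.
This takes Smith's rule for the jobs after the deadline (Lemma~1 there) and an exchange argument (Lemma~2).
An early start is excluded by the delay that the giant causes to the jobs behind it.
This takes an upper bound on the optimum (Lemma~3) and a separate chain of lower estimates.

The choice $w_0=2p_0$ merges the two mechanisms.
One half of the weight of job $0$ goes into the constant $Q$, which absorbs the completion times of all other jobs.
The other half combines with the release date of job $0$ to give $M|s_0-b|$ plus a constant, so early and late starts are charged at the same rate.
We never have to know which of the other jobs start before the deadline, or in which order they run.
The only estimate left is $0\leq r_j\leq d$, which is a constraint of the problem itself.

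As an example, take $a_1=1$ and $a_2=b=2$, so that $M=7$, $Q=77$ and $y=112$.
The schedules $(1,0,2)$, $(2,0,1)$ and $(1,2,0)$ start job $0$ at times $1$, $2$ and $3$.
Their costs are $115=y+7-4$, $110=y-2$ and $117=y+7-2$, in agreement with (\ref{eq:identity}).

\section{Conclusion}
We have derived the NP-completeness of single machine scheduling with variable release dates from one identity for the cost of an arbitrary schedule.
As in \cite{mohr}, the threshold separates positive from negative instances but need not equal the optimum of a positive instance.
Whether a comparably short reduction can have such a tight threshold is a question we leave open.

\end{document}
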